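# THE CARROLL–CHANG SYMMETRY CLAIM UNDER WHITE NOISE: MANY SLABS, OR STRONG COMPONENTS WITH OVERFACTORING

Claude

*Autonomous unpublished manuscript*

Indscal is commonly fitted by Candecomp/Parafac, on the claim that symmetric data yield symmetric solutions. The claim is known to fail for contrived arrays. Here it is proved, with exponentially high probability, for stationary solutions of nearly optimal fit to Indscal data with white noise, when at least the true number of components is fitted. Two cases are covered. In the first, the number of slabs is a large multiple of their order, the noise is sub-Gaussian, the signal has any strength, and a fitted loading matrix is well conditioned. In the second, the dimensions grow proportionally, the noise is Gaussian, the number of components is fixed, and the true components are strong and well conditioned. No conditioning of the solution is assumed in that case, even if components are fitted to pure noise.

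Key words: Indscal, Candecomp/Parafac, symmetric solutions, overfactoring, random arrays.

The Candecomp/Parafac method (Carroll & Chang, 1970; Harshman, 1970) approximates a real three-way array by $r$ components. For a $p\times p\times m$ array $Z$ with symmetric slabs $Z_k$, its loss is

$$f(X,Y,C)=\sum_{k=1}^m\|Z_k-XC_kY'\|^2. \tag{1}$$

Here $X$ and $Y$ are $p\times r$ matrices with unit columns $x_i$ and $y_i$, and $C_k$ is the diagonal matrix holding row $k$ of $C$. A solution is *symmetric* if $x_i=\pm y_i$ for every $i$, as Indscal requires. It is *stationary* if the normal equations for $X$, $Y$ and $C$ all hold. Every limit of the alternating least squares process (the CP-process) is stationary. Carroll and Chang claimed that these limits are symmetric.

Ten Berge, Kiers and de Leeuw (1988) challenged the claim with a $2\times2\times2$ array of Kruskal, Harshman and Lundy (the KHL data). For that array $f$ has no minimum, and asymmetric solutions approach the infimum. Ten Berge and Kiers (1991) found asymmetry at global minima for indefinite slabs, and at nonoptimal solutions for Gramian slabs. Bennani Dosse and Ten Berge (2008) clarified the case of one component, and Ten Berge, Stegeman and Bennani Dosse (2009) examined perfect fit. These results do not explain why the claim works in practice, where there are several components and large residuals.

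The purpose of the present paper is to give such an explanation. We take $Z=A+G$, where $A$ satisfies the Indscal model with at most $r$ components and $G$ is white noise with symmetric slabs. The noise turns out to act as a penalty on asymmetry, strong enough to force exact equality of the loadings. Theorem 1 shows this for nearly optimal, well conditioned stationary solutions when $m/p$ is large. It requires neither a strong signal nor an identified model.

In addition, the conditioning assumption will be removed for large Gaussian arrays with strong, well conditioned true components and any fixed number of extra components (Theorem 2). This requires ruling out degeneracy, which can occur on sets of positive volume (de Silva & Lim, 2008). The perturbation guarantees of Evert and De Lathauwer (2022) concern fitting the rank of the signal. They do not cover extra components, which are determined by the noise.

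## Stationary Solutions for Symmetric Slabs

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of vectors, matrices and arrays. The $i$-th largest singular value is $\sigma_i$, and $Y^\dagger$ is the Moore–Penrose inverse. Transposing all slabs of an array $S$ gives $S^t$, and $S_\pm=(S\pm S^t)/2$. The same subscripts denote the symmetric and skew parts of a matrix. Throughout, $T$ is the fitted array, with slabs $XC_kY'$, and $R=Z-T$.

*Lemma 1.* Let $V=(X-Y)/2$, and let $W$ have slabs $VC_kV'$. At a stationary solution,

$$\|T_-\|^2+2\langle R,W\rangle=0. \tag{2}$$

If $Y$ has full column rank, then also

$$\|T_-\|^2=\sum_k\langle R_k,\,(X-Y)Y^\dagger(T_k)_-\rangle. \tag{3}$$

*Proof.* By the normal equations, $R$ is orthogonal to every array with slabs $HC_kY'$ or $XC_kH'$, where $H$ is any $p\times r$ matrix. Expanding $W$ and using $R_-=-T_-$ gives
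$$4\langle R,W\rangle=-\langle R,T^t\rangle=2\langle R,T_-\rangle=-2\|T_-\|^2.$$
Next, $(T_k)_-=VC_kY'-YC_kV'$. Hence $VY^\dagger(T_k)_-=(VY^\dagger V)C_kY'-W_k$, and (3) follows from (2). ∎

## Solutions for Arrays With Many Slabs

In this section $r\le p$ and $A_k=X_0D_kX_0'$, where the $p\times r$ matrix $X_0$ and the diagonal matrices $D_k$ are arbitrary and nonrandom. The slabs $G_k$ are independent and symmetric. For some constant $\nu$ and all symmetric $M$, they satisfy

$$E\langle G_k,M\rangle^2=\|M\|^2,\qquad E\exp\langle G_k,M\rangle\le\exp(\nu\|M\|^2). \tag{4}$$

Let $S(M)$ be the $m$-vector with elements $\langle S_k,M\rangle$. For $0<\delta\le1$, consider the inequalities

$$|G(M)'G(N)-m\langle M_+,N_+\rangle|\le\delta m\|M\|\|N\|, \tag{5}$$

$$|z'G(M)|\le\delta\sqrt m\,\|z\|\|M\|, \tag{6}$$

for all $M,N$ of rank at most $2r$ and all $z$ in the range of $A(\cdot)$. That range has dimension at most $r$.

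There is a constant $c_\nu>0$ such that (5) and (6) hold with probability at least $1-\exp(-c_\nu\delta^2m)$ whenever $c_\nu\delta^2m\ge rp$. This is the usual restricted isometry argument (Candès & Plan, 2011). For fixed $M,N,z$, apply Bernstein's inequality to (5) and the sub-Gaussian tail bound to (6), with $\delta/2$ in place of $\delta$. Take a union bound over nets of size $e^{O(rp)}$. The bounds extend from the nets because a difference of two matrices of rank at most $2r$ is a sum of two orthogonal matrices of rank at most $2r$, orthogonality being meant in the trace inner product.

For a given solution, let $\Pi$ project orthogonally on the span of the matrices $x_iy_i'$, and let $M_1,\dots,M_d$ be an orthonormal basis of that span. Define

$$B_k=A_k-\Pi A_k,\qquad a=r-d+\sum_l\|(M_l)_-\|^2.$$

Let $f_{\rm sym}$ be the infimum of $f$ over symmetric solutions.

*Lemma 2.* Assume (5) and (6). If $f(X,Y,C)\le f_{\rm sym}+\varepsilon m$ and $\eta=\varepsilon+4r\delta<1$, then

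$$\tfrac12\|B\|^2+ma\le\eta m. \tag{7}$$

Moreover $d=r$, and the signs can be chosen such that

$$\|x_i-y_i\|^2\le4a,\qquad i=1,\dots,r. \tag{8}$$

*Proof.* Solving for $C$ gives $f\ge\|Z\|^2-\sum_k\|\Pi Z_k\|^2$, where
$$\sum_k\|\Pi Z_k\|^2=\|A\|^2-\|B\|^2+2\langle A-B,G\rangle+\sum_l\|G(M_l)\|^2.$$
By (5), the last sum is within $r\delta m$ of $m(r-a)$. There is a symmetric solution with $B=0$ and $a=0$: take $r$ independent symmetric matrices of rank one whose span contains all $A_k$. Comparison with this solution yields
$$\|B\|^2+2\langle B,G\rangle+ma\le(\varepsilon+2r\delta)m.$$

Expand the third mode of $B$ in an orthonormal basis of the range of $A(\cdot)$. There are at most $r$ coefficient matrices, each of rank at most $2r$. So (6) gives
$$2|\langle B,G\rangle|\le2\delta\sqrt{rm}\,\|B\|\le\tfrac12\|B\|^2+2r\delta m,$$
which proves (7). Since $a<1$, we have $d=r$. Finally, choosing $x_i'y_i\ge0$,
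$$a\ge\|(x_iy_i')_-\|^2=\tfrac12\bigl(1-(x_i'y_i)^2\bigr)\ge\tfrac14\|x_i-y_i\|^2.\qquad∎$$

The term $ma$ in (7) is the penalty that the noise puts on asymmetry. Lemma 1 converts this approximate symmetry into exact symmetry.

*Theorem 1.* For every $r$, $\nu$ and $0<\kappa\le\frac12$ there are $L,\varepsilon>0$ with the following property. In the model of this section, if $m\ge Lp$, then with probability at least $1-e^{-\varepsilon m}$:

(a) Every stationary solution with $f\le f_{\rm sym}+\varepsilon m$ and $\sigma_r(Y)\ge\kappa$ is symmetric.

(b) If the mean slab $\bar A=m^{-1}\sum A_k$ has $r$ eigenvalues in $[2\kappa,1/(2\kappa)]$, then every solution with $f\le f_{\rm sym}+\varepsilon m$ has $\sigma_r(Y)\ge\kappa$. In this case $f$ has a minimum, and every minimizing solution is symmetric.

*Proof.* Take $\delta=\varepsilon/(4r)$, so that $\eta=2\varepsilon$. Assume (5), (6) and $128r^2\eta<\kappa^2$.

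(a) Stationarity gives $T_k=\Pi Z_k$. Choose the basis $M_l$ such that the vectors $Z(M_l)$ are orthogonal, and call their lengths $s_l$. From (5), (6) and (7),
$$s_l^2\ge\|A(M_l)\|^2-2\delta\sqrt m\|A(M_l)\|+m(1-a-\delta)\ge\tfrac12\bigl(\|A(M_l)\|^2+m\bigr).$$
Therefore $\|T_-\|^2=\sum_ls_l^2\|(M_l)_-\|^2\ge ma/2$.

Let $M$ have rank at most $r$, and put $M^\perp=M-\Pi M$. Then $M^\perp$ has rank at most $2r$, and
$$R(M)=B(M)+G(M^\perp),\qquad\langle M^\perp_+,(M_l)_+\rangle=-\langle M^\perp,(M_l)_-\rangle.$$
It follows that

$$|R(M)'Z(M_l)|\le\Bigl(s_l\|B\|+\delta\sqrt m\|A(M_l)\|+m(\sqrt a+\delta)\Bigr)\|M\|\le4s_l\sqrt{\eta m}\,\|M\|. \tag{9}$$

Put $N=(X-Y)Y^\dagger$. By (8), $\|N\|\le2\sqrt{ra}/\kappa$. Now (3), (9) and the Cauchy–Schwarz inequality give
$$\|T_-\|^2=\sum_lR\bigl(N(M_l)_-\bigr)'Z(M_l)\le4\sqrt{\eta mr}\,\|N\|\,\|T_-\|.$$
Hence $ma/2\le\|T_-\|^2\le64r^2\eta\,ma/\kappa^2$. This forces $a=0$, and (8) gives symmetry.

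(b) Here the constants in $O(\cdot)$ depend only on $r$ and $\kappa$. Write $M=\Pi\bar A=XDY'$ with $D$ diagonal. By (7), $\|M-\bar A\|\le\sqrt{2\eta}$. For small $\eta$, both matrices have rank $r$, and $M^\dagger=\bar A^\dagger+O(\sqrt\eta)$ (Wedin, 1973).

The matrix $Y'M^\dagger X=D^{-1}$ is diagonal. By (8), the off-diagonal elements of $Y'\bar A^\dagger Y$ are therefore $O(\sqrt\eta)$. Each $y_i=M^\dagger My_i$ lies within $O(\sqrt\eta)$ of the range of $\bar A$, so the diagonal elements are at least $2\kappa-O(\sqrt\eta)$. For small $\eta$ we obtain
$$Y'Y\succeq2\kappa\,Y'\bar A^\dagger Y\succeq\kappa^2I.$$

The Hadamard product of $X'X$ and $Y'Y$ is then also at least $\kappa^2I$. Hence $C$ is bounded along a minimizing sequence, and a minimum exists. It is symmetric by (a).

Finally, choose $L$ such that the probability bound for (5) and (6) applies, and decrease $\varepsilon$ in the statement if necessary. ∎

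For part (a), $L$ can be taken of order $r^7/\kappa^4$, with a factor depending only on $\nu$. Part (b) puts no condition on the differences between the weights $D_k$, which may even be absent.

## Additional Theory for Large Gaussian Arrays

Theorem 1(b) does not apply to overfactoring, where $\bar A$ has rank below $r$. For that case we need to know which arrays of low rank fit noise best.

From now on, $G$ is standard normal on the space of arrays with symmetric slabs. Thus its diagonal elements have variance 1 and its off-diagonal elements variance $\frac12$. We let $p\to\infty$ and $m/p\to\alpha\in(0,\infty)$. Put $\mu_1=\mu_2=\frac12$ and $\mu_3=\alpha$, and define

$$\varphi(u)=\frac14\int_0^u\bigl(\sqrt{1+4/v}-1\bigr)\,dv. \tag{10}$$

This function is increasing and strictly concave. At $u=4\sinh^2t$ we have $\varphi(u)=t+\frac12(1-e^{-2t})$ and $2u\varphi'(u)=1-e^{-2t}$. For a standard normal $n$-vector $h$ and fixed $\tau\ge0$, Laplace's method gives

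$$\frac1n\log Ee^{\tau\sqrt n\|h\|}\to\max_{y>0}\Bigl\{\tau y+\log y-\frac{y^2-1}2\Bigr\}=\varphi(\tau^2)+\frac{\tau^2}2. \tag{11}$$

Define

$$\gamma=\min_{c>0}\Bigl\{\frac c2+\frac1c\sum_{j=1}^3\mu_j\varphi(c^2/\mu_j)\Bigr\}. \tag{12}$$

The minimum exists, because the expression equals $\sum\sqrt{\mu_j}-c/4+O(c^2)$ near zero and tends to infinity with $c$. Fix a minimizing $c$, and write $\varphi_j(u)=(\mu_j/c)\varphi(c^2u/\mu_j)$. The derivative in (12) vanishes, so

$$\gamma=\frac c2+\sum_j\varphi_j(1)=c+2\sum_j\varphi_j'(1). \tag{13}$$

Define $t_j$ by $2\sinh t_j=c/\sqrt{\mu_j}$, and let $w_j=\mu_j(2t_j-1+e^{-2t_j})/c^2$. Then (13) becomes

$$w_1+w_2+w_3=1,\qquad\gamma=\sum_j\sqrt{\mu_j}\,\frac{t_j}{\sinh t_j}. \tag{14}$$

The constant $\gamma$ will describe the best fit of one component. Such constants are known from spin glass theory, and no novelty is claimed for this one. Subag (2023) derived them under a convergence assumption, and Bates and Sohn (2025) and Stojnic (2025) obtained them for cubic arrays. The comparisons below extend those of the last two papers.

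For several components, the covariance inequality needed for Slepian's lemma fails. The next lemma shows that it is only needed at Gramian (symmetric positive semidefinite) matrices. The proof adapts the Ghirlanda–Guerra perturbation and Talagrand's positivity argument (see Panchenko, 2013, chap. 3). That perturbation makes matrix overlaps Gramian is known from Panchenko (2018).

*Lemma 3.* Fix a compact set $\mathcal R$ of $N\times N$ matrices and continuous functions $\xi,\eta$ on it. For each $p$, let $\Omega$ be a set of at most $e^{O(p)}$ matrices with $N$ orthonormal columns, with $\omega'\tilde\omega\in\mathcal R$ for all $\omega,\tilde\omega\in\Omega$. Let $\mathcal X,\mathcal Y$ be centered Gaussian processes on $\Omega$ with covariances $\xi(\omega'\tilde\omega)$ and $\eta(\omega'\tilde\omega)$. If $\xi(I)=\eta(I)$, and $\xi\ge\eta$ at every Gramian matrix in $\mathcal R$, then
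$$E\max\mathcal X\le E\max\mathcal Y+o(\sqrt p).$$

*Proof.* Let $d(\Gamma)$ be the distance from $\Gamma$ to the Gramian matrices, and fix $\varepsilon>0$. There is a bound $n_0=n_0(N,\varepsilon)$ on the size of any family in which all pairs satisfy $d(\omega'\tilde\omega)\ge\varepsilon/2$. Otherwise a diagonal argument on the inner products would give an infinite such family in a Hilbert space. A subsequence would converge weakly to some $\omega_*$, and $\lim_i\lim_l\omega_i'\omega_l=\omega_*'\omega_*$ would be Gramian, a contradiction.

Fix $n\ge4$ and $\varepsilon=\varepsilon_2>\dots>\varepsilon_n=\varepsilon/2$. For $2\le l<n$, let $\zeta_l(\Gamma)\in[0,1]$ be a continuous function of $d(\Gamma)$, equal to 1 for $d\ge\varepsilon_l$ and to 0 for $d\le\varepsilon_{l+1}$. Approximate $\zeta_l$ within $1/(2n^2)$, on the contractions, by a polynomial $\sum_i\operatorname{tr}(H_i\Gamma^{\otimes i})$. Since $\zeta_l(\Gamma')=\zeta_l(\Gamma)$, the $H_i$ can be taken symmetric. Splitting them into positive and negative parts writes the polynomial as a difference of two covariance functions on $\Omega$.

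Let $h_1,\dots,h_J$ be centered Gaussian processes with all these covariances. Take them and $\mathcal X,\mathcal Y$ mutually independent. For $\beta>0$, $t\in[0,1]$ and $\sigma=p^{1/3}$, put
$$F=\log\sum_\omega\exp\Bigl\{\beta\sqrt p\bigl(\sqrt t\,\mathcal X(\omega)+\sqrt{1-t}\,\mathcal Y(\omega)\bigr)+\sigma\sum_iy_ih_i(\omega)\Bigr\}.$$
Draw $\omega_1,\omega_2,\dots$ independently, with probabilities proportional to the summands. Let $\Gamma_{il}=\omega_i'\omega_l$, and let $E$ include these draws. Averages over $y$ refer to the uniform distribution on $[1,2]^J$. All estimates are uniform in $t$.

The function $F$ is convex in $y_i$. Its first derivative is $\sigma$ times the mean of $h_i(\omega_1)$ given the processes, and its second is $\sigma^2$ times the corresponding variance. Gaussian integration by parts gives $E\,\partial_iF=O(\sigma^2)$ for bounded $y$. Hence the expected conditional variance has average $O(1)$.

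Gaussian concentration gives $E|F-EF|=O(\sqrt p)$. Bounding $\partial_iF$ by difference quotients of step $z$ shows that $E|\partial_iF-E\partial_iF|$ has average $O(z\sigma^2+\sqrt p/z)$. With $z=p^{1/4}/\sigma$, we conclude that $E|h_i(\omega_1)-Eh_i(\omega_1)|$ has average $O(p^{1/4})=o(\sigma)$.

Let $U$ be an indicator depending on $\omega_1,\dots,\omega_l$, and let $\zeta$ be the covariance function of $h_i$. Integrating by parts in $E[Uh_i(\omega_1)]-EU\,Eh_i(\omega_1)$ and dividing by $\sigma y_i$ yields

$$l\,E[U\zeta(\Gamma_{1,l+1})]=EU\,E\zeta(\Gamma_{12})+\sum_{i=2}^lE[U\zeta(\Gamma_{1i})]+\text{error}, \tag{15}$$

where the absolute error has average $o(1)$.

Take for $U$ the indicator that $d(\Gamma_{1i})\ge\varepsilon_l$ for $i=2,\dots,l$, and put $\pi_l=EU$. Applying (15) to the approximation of $\zeta_l$ gives
$$\pi_{l+1}\ge\pi_l\,\frac{l-1+\pi_2}l-e_l,$$
where $e_l\ge0$ has average at most $n^{-2}+o(1)$. Hence
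$$\pi_n+\sum_le_l\ge\frac{\pi_2}{n-1}\prod_{i=1}^{n-2}\Bigl(1+\frac{\pi_2}i\Bigr)\ge\frac{\pi_2^2\log(n-1)}n.$$
Among $n$ draws, at most $n_0$ can have $d\ge\varepsilon/2$ with all the others. By exchangeability, $\pi_n\le n_0/n$. So the average of $\pi_2^2$ is at most $(n_0+1+o(1))/\log(n-1)$.

Finally, integration by parts in $t$ gives
$$\frac{\partial EF}{\partial t}=\frac{\beta^2p}2E(\eta-\xi)(\Gamma_{12})\le\frac{\beta^2p}2\bigl(e(\varepsilon)+O(\pi_2)\bigr),$$
where $e(\varepsilon)\to0$ as $\varepsilon\to0$, by compactness. At $t=1$ we have $EF\ge\beta\sqrt p\,E\max\mathcal X$. At $t=0$ we have $EF\le\beta\sqrt p\,E\max\mathcal Y+\log|\Omega|+O(\sigma^2)$. Average over $y$, integrate over $t$, and divide by $\beta p$. Now let $p\to\infty$, $n\to\infty$, $\varepsilon\to0$ and $\beta\to\infty$, in that order. ∎

We shall apply Lemma 3 to Gaussian polynomials of fixed degree in a fixed number of unit vectors of dimension $O(p)$. This is justified by passing to nets. For each fixed mesh the nets have size $e^{O(p)}$, and the Lipschitz constants of the polynomials have expectation $O(\sqrt p)$.

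Let $S_{(j)}$ be the unfolding of $S$ with rows indexed by mode $j$. The ranks of the three unfoldings are the *mode ranks*. Multiplication of the modes by matrices is written $(H_1,H_2,H_3)\cdot S$, and $x\circ y\circ z$ is an outer product. Let $M(G)$ be the maximum of $\langle G,x\circ y\circ z\rangle$ over unit vectors. Since the slabs are symmetric, it is attained with $x=y$.

Fix an integer $s\ge0$. Let $\mathcal A_1=\mathcal A_2\subset\mathbb R^p$ and $\mathcal A_3\subset\mathbb R^m$ be nonrandom subspaces of dimension $s$, and let $Q_j$ project on $\mathcal A_j^\perp$. Define

$$\rho_j(S)=Q_jS_{(j)}S_{(j)}'Q_j,\qquad\Phi(S)=\frac c2\|S\|^2+\sum_j\operatorname{tr}\varphi_j(\rho_j(S)). \tag{16}$$

*With high probability* will mean with probability at least $1-e^{-\varepsilon p}$, for some $\varepsilon>0$ and all large $p$. By rotation invariance, the bounds below are uniform in the subspaces.

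*Lemma 4.* Fix $N$ and $\delta>0$. With high probability,

$$\langle G,S\rangle\le\sqrt p\,(\Phi(S)+\delta) \tag{17}$$

for all $S=S^t$ with mode ranks at most $N$ and $\|S\|\le1/\delta$. In addition,

$$E\exp\bigl(c\sqrt p\,M(G)\bigr)\le\exp\bigl(c\gamma p+o(p)\bigr). \tag{18}$$

*Proof.* Write $S=(F_1,F_1,F_3)\cdot K$ with $K=K^t$. Here $F_j$ consists of a fixed orthonormal basis of $\mathcal A_j$, followed by a matrix $U_j$ with $N$ orthonormal columns in $\mathcal A_j^\perp$. Put $U_2=U_1$. Let $\Lambda_j$ be the lower right $N\times N$ block of $K_{(j)}K_{(j)}'$. It has the same nonzero eigenvalues as $\rho_j(S)$.

First fix $K$. The process $H(U)=\langle G,S\rangle$ has covariance
$$\xi=\langle K,(\Gamma_1,\Gamma_2,\Gamma_3)\cdot K\rangle,\qquad\Gamma_j=\operatorname{diag}(I_s,U_j'\tilde U_j).$$
With independent standard normal matrices $h_1,h_3$ and a standard normal scalar $g$, put
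$$\mathcal Y(U)=\sqrt2\langle h_1,U_1\Lambda_1^{1/2}\rangle+\langle h_3,U_3\Lambda_3^{1/2}\rangle+\Bigl(3\|K\|^2-\sum_j\operatorname{tr}\Lambda_j\Bigr)^{1/2}g.$$
Its covariance is $\eta=\sum_j\operatorname{tr}(\Gamma_jK_{(j)}K_{(j)}')$. If the $\Gamma_j$ are Gramian, then $\xi\ge0$ and $\xi+2\|K\|^2\ge\eta$. To see this, diagonalize them and use $u_1u_2u_3+2\ge u_1+u_2+u_3$ on $[0,1]^3$.

Take independent copies $\mathcal Y_l$ and independent standard normal variables $g_l$, for $l\le J=\lceil\exp(c^2\|K\|^2p)\rceil$. Encode $(U,l)$ as the matrix $\operatorname{diag}(U_1,U_3,e_l)$, with $e_l$ a coordinate vector. Lemma 3 applies to $H(U)+\sqrt2\|K\|g_l$ and $\mathcal Y_l(U)$. Together with Jensen's inequality, it gives
$$E\max H+2c\|K\|^2\sqrt p\le\frac{\log J+\log E\exp(c\sqrt p\max\mathcal Y)}{c\sqrt p}+o(\sqrt p).$$
Diagonalize each $\Lambda_j$ and maximize over the columns of $U_j$ separately. By (11),
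$$\log E\exp(c\sqrt p\max\mathcal Y)\le p\Bigl(c\sum_j\operatorname{tr}\varphi_j(\Lambda_j)+\frac32c^2\|K\|^2\Bigr)+o(p).$$
Hence $E\max H\le\sqrt p\,(\Phi(S)+o(1))$.

For $s=0$, $N=1$ and $K=1$, the inequality $\xi+2\ge\eta$ reads $u_1^2u_3+2\ge2u_1+u_3$. This holds on all of $[-1,1]^2$. Slepian's lemma, applied to $H+\sqrt2g$ and $\mathcal Y$, then gives (18) from the last display.

For general $K$, the function $\max H$ is $\|K\|$-Lipschitz in $G$. Gaussian concentration gives (17), with $\delta/2$, for all $K$ in any fixed finite net. By (18), $M(G)\le(\gamma+1)\sqrt p$ with high probability. Replacing $K$ by $\tilde K$ then changes $H$ by $O(\sqrt p\|K-\tilde K\|)$. Since $\Phi$ is continuous in $K$, a sufficiently fine net proves (17). ∎

To use (17) for asymmetric arrays, define $\Psi(S)=\Phi(S)-\operatorname{tr}\varphi_3(\rho_3(S))$. Then
$$\Psi(S)=\sum_{j=1}^2\Bigl\{\frac c4\|(I-Q_j)S_{(j)}\|^2+\sum_i\chi\bigl(\sigma_i(Q_jS_{(j)})\bigr)\Bigr\},\qquad\chi(u)=\varphi_1(u^2)+\frac{cu^2}4.$$
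The derivative $\chi'(u)=(\mu_1+c^2u^2/4)^{1/2}$ is positive and increasing, so $\Psi$ is convex. Also $\Psi(S^t)=\Psi(S)$ and $\rho_3(S)=\rho_3(S_+)+\rho_3(S_-)$. Therefore

$$\Psi(S_+)\le\Psi(S),\qquad\rho_3(S_+)\preceq\rho_3(S),\qquad\Phi(S_+)\le\Phi(S). \tag{19}$$

*Lemma 5.* Fix $q\ge0$ and $\delta>0$. With high probability there is an array $D_0=(Q_1,Q_2,Q_3)\cdot D_0$ of rank at most $q$ such that

$$2\langle G,D_0\rangle-\|D_0\|^2\ge(q\gamma^2-\delta)p. \tag{20}$$

*Proof.* By restricting $G$ to the ranges of the $Q_j$, we may assume $s=0$. We first show that $EM(G)\ge(\gamma-o(1))\sqrt p$.

We use Theorem 1 of Chen and Sen (2017). Let $\xi$ be a polynomial with nonnegative coefficients and no terms of degree below two. Consider the centered Gaussian process with covariance $\xi(x'\tilde x)$ on the unit sphere in $\mathbb R^n$. Its expected maximum, divided by $\sqrt n$, tends to
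$$\min_g\frac12\int_0^1\bigl(\xi''g+1/g\bigr),$$
where $g$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$.

Put $g_j(u)=e^{t_j}-2u\sinh t_j$. Direct integration over $[0,1]$ gives
$$\int g_j^{-2}=1,\qquad\int(1-u)g_j^{-2}=w_j,\qquad\int g_j^{-1}=\frac{t_j}{\sinh t_j}.$$
As $g_j^{-2}$ is increasing, $0<w_j\le\frac12$. Write $1/w_j=n+v$ with integer $n\ge2$ and $0\le v<1$, and let
$$\xi_j(u)=w_j\bigl((1-v)u^n+vu^{n+1}\bigr).$$
Then $\xi_j'(1)=1$ and $\xi_j(1)=w_j$. So $\xi_j''-g_j^{-2}$ integrates to zero against every affine function.

The function $\xi_j''$ is log-concave, and hence $(\xi_j'')^{-1/2}$ is convex. Thus $\xi_j''-g_j^{-2}$ is nonnegative on an interval and negative outside it. Subtracting from a concave $g$ its chord over this interval shows that $\int(\xi_j''-g_j^{-2})g\ge0$. Since $1/g\ge2/g_j-g/g_j^2$, the Chen–Sen limit for $\xi_j$ is at least $t_j/\sinh t_j$.

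For $u_1,u_3\in[0,1]$, the weighted arithmetic-geometric mean inequality gives
$$2\xi_1(u_1)+\xi_3(u_3)\ge2w_1u_1^{1/w_1}+w_3u_3^{1/w_3}\ge u_1^2u_3,$$
with equality at $(1,1)$. The left side is the covariance of a sum of two independent spherical processes. The right side is that of $\langle G,x\circ x\circ z\rangle$. Lemma 3 and (14) now give $EM(G)\ge(\gamma-o(1))\sqrt p$.

Next we produce $q$ nearly maximal components. The idea that a sharp upper tail forces multiple peaks is related to Chatterjee (2014). Let $\delta$ be small. Choose unit arrays $S_1,\dots,S_q$ of the form $x\circ x\circ z$, successively and measurably, such that $S_i$ maximizes $\langle G,S_i\rangle$ subject to $\langle S_i,S_l\rangle\le\delta$ for $l<i$. We claim that all $\langle G,S_i\rangle\ge(\gamma-\delta)\sqrt p$ with high probability.

Put $\tau=\delta/(2\gamma+2)$, $\lambda=c\tau\delta/3$ and $e=\min(\delta/2,\tau\lambda\delta/3)$. Let $\tilde G=\sqrt{1-\tau^2}\,G+\tau G^*$, with $G^*$ an independent copy of $G$. By concentration and (18), with high probability
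$$M(\tilde G)\ge(\gamma-e)\sqrt p,\qquad M(G^*)\le(\gamma+1)\sqrt p.$$
A maximizer $\tilde S=x\circ x\circ z$ for $\tilde G$ then has $\langle G,\tilde S\rangle\ge(\gamma-\delta)\sqrt p$. If the claim fails, it follows that $\langle\tilde S,S_l\rangle>\delta$ for some $l$, and therefore
$$M(\tilde G+\tau\lambda\sqrt p\,S_l)\ge(\gamma-e+\tau\lambda\delta)\sqrt p.$$
Given $G$, the shift of $G^*$ by $\lambda\sqrt p\,S_l$ has a likelihood ratio with second moment $e^{\lambda^2p}$. By the Cauchy–Schwarz inequality and (18), the last event has probability at most
$$\exp\bigl\{\tfrac p2\bigl(\lambda^2-c(\tau\lambda\delta-e)+o(1)\bigr)\bigr\}\le\exp\bigl\{-\tfrac p2(\lambda^2-o(1))\bigr\}.$$
This proves the claim. The array $D_0=\gamma\sqrt p\sum S_i$ satisfies (20) with $O(\delta)$ in place of $\delta$, which suffices. ∎

## Symmetry of the Solutions With Extra Components

Let $\mathcal S_r$ be the closure of the set of arrays of rank at most $r$, and write $f(T)=\|Z-T\|^2$ on this set. The next lemma is an elementary, quantitative instance of the principle of Kempf and Ness (1979) that balanced arrays have closed orbits.

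*Lemma 6.* Let $T\in\mathcal S_r$. Suppose that the $r$ largest eigenvalues of each $T_{(j)}T_{(j)}'$ lie in $[a,b]$, where $0<a\le b<2a$, and put $g=2a/b-1$. Then $T$ has rank $r$. In every decomposition $T=\sum_{i=1}^r\lambda_i\,x_i\circ y_i\circ z_i$ with unit vectors and $\lambda_i\ge0$,
$$\sqrt a\le\lambda_i\le\sqrt b/g,\qquad(x_i'x_l)^2\le1-g^2\quad(i\ne l),$$
and likewise in the other modes.

*Proof.* First suppose that a decomposition exists. Its three loading matrices have full column rank. Let $x^*$ be the unit vector in the span of the $x_l$ that is orthogonal to all $x_l$ with $l\ne i$ and has $x_i'x^*>0$. Define $y^*$ similarly.

Contracting the first mode of $T$ with $x^*$ gives $\lambda_i(x_i'x^*)y_iz_i'$. So $\lambda_ix_i'x^*\in[\sqrt a,\sqrt b]$, and the same holds for $\lambda_iy_i'y^*$. The contraction of $T$ with $z_i$ has norm at most $\sqrt b$. Therefore
$$2\sqrt a\le\langle T,\;x^*\circ y_i\circ z_i+x_i\circ y^*\circ z_i\rangle\le\bigl\{2b\bigl(1+(x_i'x^*)(y_i'y^*)\bigr)\bigr\}^{1/2}.$$
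Hence $x_i'x^*\ge g$, which gives both bounds.

For general $T\in\mathcal S_r$, apply this to approximating arrays of rank at most $r$, with a slightly larger interval. Their weights are bounded, so a subsequence of the decompositions converges. ∎

The factor 2 cannot be increased. The KHL infimum is reached in $\mathcal S_2$ at the array with slabs $\left(\begin{smallmatrix}0&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. This array has rank three, and eigenvalues 1 and 2 in every mode.

Now fix $r\ge1$, $0\le s\le r$ and $\kappa>0$, and put $q=r-s$. Let the signal be the nonrandom array

$$A=\sum_{i=1}^s\beta_i\,a_i\circ a_i\circ b_i,\qquad\beta_i\ge L\sqrt p, \tag{21}$$

where $[a_1,\dots,a_s]$ and $[b_1,\dots,b_s]$ have unit columns and smallest singular values at least $\kappa$. Their column spaces are taken as $\mathcal A_1=\mathcal A_2$ and $\mathcal A_3$. We have $\sigma_s(A_{(j)})\ge\kappa^2L\sqrt p$. The case $s=0$ is pure noise.

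Let $\Pi_j$ project on the row space of $A_{(j)}$, and define $P_jS$ by $(P_jS)_{(j)}=Q_jS_{(j)}\Pi_j$. Mode $j$ of $P_jS$ lies in $\mathcal A_j^\perp$, and its other modes lie in the signal spaces. Hence $P=P_1+P_2+P_3$ is an orthogonal projector. It commutes with transposition, and

$$Q_j(S-PS)_{(j)}=Q_jS_{(j)}(I-\Pi_j). \tag{22}$$

For $\delta\le1$, let $\mathcal E(\delta)$ be the event that (17) holds with $N=4r$ and that an array $D_0$ as in Lemma 5 exists. Since $\langle G,S\rangle=\langle G,S_+\rangle$, on this event

$$|\langle G,S\rangle|=O(\sqrt p\,\|S\|)\quad\text{for all }S\text{ with mode ranks at most }2r. \tag{23}$$

Taking $S=PG$ shows that $\|PG\|=O(\sqrt p)$. Put $\theta=\gamma\sqrt p$. Error terms for arrays refer to their norms.

*Lemma 7.* Consider any sequence of cases with $p\to\infty$, $L\to\infty$, $\delta\to0$ and $G\in\mathcal E(\delta)$. Let $T\in\mathcal S_r$ satisfy $f(T)\le\inf f+o(p)$. Then $T$ eventually has rank $r$. Any decomposition $T=\sum\lambda_iS_i$, with $\lambda_i\ge0$ and $S_i=x_i\circ y_i\circ z_i$ a product of unit vectors, can be numbered such that:

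(a) For $i\le s$, $\lambda_i/\beta_i\to1$, and $(x_i,y_i,z_i)=(a_i,a_i,b_i)+o(1)$ up to signs.

(b) For $i>s$, $\lambda_i/\theta\to1$, and each loading vector is asymptotically orthogonal to all others in its mode.

(c) We have $R=G-PG-\theta\sum_{i>s}S_i+o(\sqrt p)$ and $\sum_{i>s}\langle G-PG,S_i\rangle=q\theta+o(\sqrt p)$.

*Proof.* We first construct a competitor. Put $N_j=Q_jG_{(j)}A_{(j)}^\dagger$. Multiplying mode $j$ of $A$ by $N_j$ gives $P_jG$, and $\|N_j\|=O(1/L)$. Hence
$$(I+N_1,I+N_2,I+N_3)\cdot A=A+PG+o(\sqrt p),$$
with an error of mode ranks at most $2s$. Add $D_0$, which is orthogonal to $PG$. By (20) and (23),

$$\|G\|^2-\inf f\ge\|PG\|^2+q\theta^2-o(p). \tag{24}$$

Write $\Delta=T-A=P\Delta+\theta D$. Both $\Delta$ and $D$ have mode ranks at most $2r$, and

$$\begin{aligned}\|G\|^2-f(T)&=2\langle G,\Delta\rangle-\|\Delta\|^2\\&=\|PG\|^2-\|P\Delta-PG\|^2+2\theta\langle G,D\rangle-\theta^2\|D\|^2.\end{aligned} \tag{25}$$

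From (23), (24) and (25), $\|\Delta\|=O(\sqrt p)$.

Partition $T_{(j)}$ according to the column and row spaces of $A_{(j)}$ and their complements. The leading $s\times s$ block has an inverse of norm $o(p^{-1/2})$. The other blocks are $O(\sqrt p)$, and by (22) the trailing block represents $\theta Q_jD_{(j)}$. The Schur complement has rank at most $q$. So all but the $q$ largest eigenvalues of $\rho_j(D)$ tend to zero.

Put $\psi_j(u)=\varphi_j(u)-u\varphi_j'(1)$. This function vanishes at 0 and has its unique maximum at 1. By (13), $\sum_j\psi_j(1)=\gamma/2$. From (17), (19) and (13),

$$\begin{aligned}\frac{2\theta\langle G,D\rangle-\theta^2\|D\|^2}{2\gamma p}&\le\Phi(D)-\frac\gamma2\|D\|^2+o(1)\\&=\sum_j\Bigl\{\operatorname{tr}\psi_j(\rho_j(D))-\varphi_j'(1)\|(I-Q_j)D_{(j)}\|^2\Bigr\}+o(1).\end{aligned} \tag{26}$$

The right side is at most $q\gamma/2+o(1)$. By (24) and (25), the left side is at least $q\gamma/2-o(1)$. All these inequalities are therefore asymptotic equalities. Consequently $q$ eigenvalues of each $\rho_j(D)$ tend to 1, and

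$$D=(Q_1,Q_2,Q_3)\cdot D+o(1),\qquad P\Delta=PG+o(\sqrt p),\qquad\langle G,D\rangle=q\theta+o(\sqrt p). \tag{27}$$

We now shrink the signal to the size of the noise components. Choose orthonormal bases $e_{j1},\dots,e_{js}$ of the $\mathcal A_j$. Let $\tau\in[0,\frac12]^3$ have sum 1. Let $H_j$ be the identity on $\mathcal A_j^\perp$, and let it map the $i$-th true loading vector of mode $j$ to $(\theta/\beta_i)^{\tau_j}e_{ji}$. These maps are invertible and bounded. Each $P_j\Delta$ has two modes in the signal spaces, so it is shrunk by a factor $O(L^{-1/2})$. Uniformly in $\tau$,

$$\theta^{-1}(H_1,H_2,H_3)\cdot T=\sum_{i\le s}e_{1i}\circ e_{2i}\circ e_{3i}+D+o(1). \tag{28}$$

This array lies in $\mathcal S_r$, and in each mode its $r$ largest singular values tend to 1. By Lemma 6 it has rank $r$, and hence so has $T$. Moreover, its components have weights tending to 1 and asymptotically orthonormal loadings.

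Contracting (28) with $e_{1i}$ gives $e_{2i}e_{3i}'+o(1)$. Comparing singular values shows that exactly one transformed component equals $e_{1i}\circ e_{2i}\circ e_{3i}+o(1)$. The set of admissible $\tau$ is connected, so by continuity this is the same component of $T$ for all $\tau$. Give it number $i$. The remaining transformed loadings are asymptotically orthogonal to the signal spaces.

If $\tau_j=0$, then $H_j^{-1}$ is bounded as well. Choosing $\tau_j=0$ for each mode in turn gives the assertions on loadings in (a) and (b).

For the weights, take any $\tau$. If $i\le s$, then $H_1x_i$ is asymptotically parallel to $e_{1i}$, and its coordinate along $e_{1i}$ is $\pm(\theta/\beta_i)^{\tau_1}(1+o(1))$. The same holds in the other modes, so $\lambda_i/\beta_i\to1$. If $i>s$, then the direction of $H_1x_i$ is asymptotically in $\mathcal A_1^\perp$, while $Q_1H_1x_i=Q_1x_i=x_i+o(1)$. Thus $H_1x_i=x_i+o(1)$, and likewise in the other modes. Hence $\lambda_i/\theta\to1$ and $D=\sum_{i>s}S_i+o(1)$.

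Part (c) now follows from $R=G-\Delta$, (27), (23) and $PD=0$. ∎

*Theorem 2.* Fix $r\ge1$, $0\le s\le r$ and $\kappa>0$, and let $m/p\to\alpha\in(0,\infty)$. There are $L,\varepsilon>0$ such that the following holds for all large $p$. Let $Z=A+G$, with $A$ as in (21) and $G$ standard normal with symmetric slabs. Then, with probability at least $1-e^{-\varepsilon p}$, the loss $f$ has a minimum, and every stationary solution with $f\le\min f+\varepsilon p$ is symmetric. In particular, the least squares Candecomp/Parafac and Indscal solutions coincide, with Indscal weights unrestricted in sign.

*Proof.* We show that stationary solutions along any sequence as in Lemma 7 are eventually symmetric.

Let $S=x\circ y\circ z$ be a product of unit vectors, and put $S^*=S-PS$. Then $\|S^*\|\le1$, and by (22) each $\rho_j(S^*)$ has rank at most one. Also
$$\|S^*_+\|^2\le\|S_+\|^2=\tfrac12\bigl(1+(x'y)^2\bigr).$$
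Since $\langle G-PG,S\rangle=\langle G,S_+^*\rangle$, it follows from (17), (19) and (13) that, uniformly in $S$,

$$\langle G-PG,\,x\circ y\circ z\rangle\le\theta-\sqrt p\,\Bigl\{\varphi_3(1)-\varphi_3\Bigl(\frac{1+(x'y)^2}2\Bigr)\Bigr\}+o(\sqrt p). \tag{29}$$

By Lemma 7(c), each $S_i$ with $i>s$ must have $\langle G-PG,S_i\rangle=\theta+o(\sqrt p)$. As $\varphi_3$ is strictly increasing, $(x_i'y_i)^2\to1$. For $i\le s$ the same follows from Lemma 7(a).

Choose signs such that $x_i'y_i\to1$, and put $u_i=(x_i+y_i)/2$ and $v_i=(x_i-y_i)/2$. Then $u_i'v_i=0$ and $\|u_i\|\to1$. The skew part of $x_iy_i'$ is $v_iu_i'-u_iv_i'$, of squared norm $2\|u_i\|^2\|v_i\|^2$. By Lemma 7, the Gram matrix of the $z_i$ is at least $(1-o(1))\operatorname{diag}(\kappa^2I_s,I_q)$. Hence

$$\|T_-\|^2\ge(2-o(1))\Bigl(\kappa^2\sum_{i\le s}\lambda_i^2\|v_i\|^2+\sum_{i>s}\lambda_i^2\|v_i\|^2\Bigr). \tag{30}$$

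It remains to bound $\langle R,W\rangle=\sum_i\lambda_i\langle R,v_i\circ v_i\circ z_i\rangle$ from below. For $i\le s$, (23) and Lemma 7 give
$$|\langle R,v_i\circ v_i\circ z_i\rangle|=O(\sqrt p)\|v_i\|^2=o(\lambda_i)\|v_i\|^2.$$

For $i>s$ with $v_i\ne0$, let $u,v$ be $u_i,v_i$ scaled to unit length. Put $d=\varphi_3(1)-\varphi_3(\frac12)>0$. Apply (29) to the orthogonal vectors $x=(u+v)/\sqrt2$ and $y=(u-v)/\sqrt2$. Since $G-PG$ has symmetric slabs,
$$\langle G-PG,\;u\circ u\circ z_i-v\circ v\circ z_i\rangle\le2\theta-2d\sqrt p+o(\sqrt p).$$
The first term on the left equals $\theta+o(\sqrt p)$, because $u\circ u\circ z_i=S_i+o(1)$. Further, $\langle S_l,v\circ v\circ z_i\rangle\to0$ for all $l>s$. For $l\ne i$ this follows from $z_l'z_i\to0$, and for $l=i$ the inner product is $-\|v_i\|^2$. Lemma 7(c) therefore gives
$$\langle R,v\circ v\circ z_i\rangle\ge-\theta+2d\sqrt p-o(\sqrt p).$$

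Substituting these bounds and (30) in (2), and using $\lambda_i/\theta\to1$ for $i>s$, we arrive at
$$0\ge(2\kappa^2-o(1))\sum_{i\le s}\lambda_i^2\|v_i\|^2+(4d-o(1))\sqrt p\sum_{i>s}\lambda_i\|v_i\|^2.$$
So eventually every $v_i$ is exactly zero.

It follows that there are fixed $L,\delta,\varepsilon,p_0$ such that, on $\mathcal E(\delta)$ and for $p\ge p_0$, every $T\in\mathcal S_r$ with $f(T)\le\inf f+\varepsilon p$ has rank $r$, and every stationary solution with such a $T$ is symmetric. Otherwise the exceptions would form a sequence of the kind just excluded. The closed set $\mathcal S_r$ contains a point nearest to $Z$. That point has rank $r$, so (1) has a minimum. By Lemmas 4 and 5, $\mathcal E(\delta)$ holds with high probability. Decreasing $\varepsilon$ if necessary completes the proof. ∎

These results leave the known counterexamples intact, and they have limits of their own. Both theorems assume white noise and at least the true number of components. Theorem 2 keeps $r$ fixed and does not cover true components weaker than $L\sqrt p$. Neither theorem says that the CP-process reaches a nearly optimal fit from a given start. What they establish is that, under the stated conditions and outside an event of exponentially small probability, a run that converges to such a fit has $X=Y$ up to signs, as Carroll and Chang expected.
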